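# A short proof of the convergence theorem for the ECM algorithm

Claude

*Autonomous unpublished manuscript*

## Summary

Meng & Rubin (1993) showed that, at every limit point of the ECM algorithm, the score lies in the column space of the gradient of each constraint function. Their theorem assumes unique conditional maxima, differentiable constraint functions of full rank, and the usual compactness and smoothness conditions for EM. We give a short proof under the same assumptions. The limiting log-likelihood bounds what any conditional maximization can achieve, and one local lemma turns this bound first into conditional optimality of the limit point and then into the condition on the score. No global convergence theorem, closedness of the algorithm, inverse mapping theorem or duality of cones is needed. It follows that a limit point is stationary if the constraints are space filling there. An example shows that space filling at the iterates alone is not enough.

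*Some key words:* Conditional maximization; EM algorithm; Incomplete data; Minorization; Space-filling condition; Stationary point.

## 1. Introduction

The ECM algorithm of Meng & Rubin (1993) is a variant of EM (Dempster, Laird & Rubin, 1977) for problems in which a full maximization is hard but several constrained ones are easy. Let the complete data $Y=(Y_{\rm obs},Y_{\rm mis})$ have density $f(Y\mid\theta)$, where $\theta\in\Theta\subseteq R^d$. The function to be maximized is the observed-data log-likelihood
$$\ell(\theta)=\log\int f(Y\mid\theta)\,dY_{\rm mis}.$$
From the current value $\phi$, an iteration of ECM forms
$$Q(\theta\mid\phi)=E\{\log f(Y\mid\theta)\mid Y_{\rm obs},\phi\}$$
and maximizes it $S$ times in succession, holding a function $g_s(\theta)$ fixed in the $s$th of these CM-steps.

The main result on ECM is Theorem 2 of Meng & Rubin (1993). Under the assumptions set out in §§ 3 and 4, it places the score at any limit point in the column space of every $\nabla g_s$. The original proof goes through the global convergence theorem of Zangwill (1969), in the form given by Wu (1983). It uses the inverse mapping theorem to show that ECM is a closed mapping, and then tangent cones and the polar and bipolar theorems to show strict ascent outside the target set.

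Short proofs are known for related statements. Drton & Eichler (2006, Appendix) allow general constraint functions when no data are missing. However, they assume that each conditional maximizer depends continuously on the current point, and that a point which is optimal under every constraint is stationary. Lange et al. (2021, § 2.1) make similar assumptions for general surrogate functions. For ECM, verifying such assumptions is most of the work. Bertsekas (1999, Proposition 2.7.1), Tseng (2001) and Razaviyayn, Hong & Luo (2013) argue directly with subsequences, but for blocks of coordinates. Our limiting argument is modelled on the proofs of Theorems 1 and 2 of Razaviyayn et al. (2013), which are the closest to ours.

The idea is as follows. After a constant is added to $Q$, no point available to any CM-step has a value above the limiting log-likelihood. A limit point $\theta^*$ attains this bound, so it is optimal among all points that can be approximated by available ones. It remains to move slightly across and along the level sets of $g_s$, and one lemma provides both movements. That lemma is a form of the classical correction argument of Lyusternik (1934) and Graves (1950), which Halkin (1974) extended to derivatives that need not be continuous. We prove it in full.

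Section 2 gives two examples, § 3 states the definitions and assumptions, and § 4 contains the whole proof. Section 5 compares it with the earlier arguments.

## 2. Motivating examples

The first example suggests the lemma. The second shows where the space-filling condition, which asks that the directions open to the CM-steps together span $R^d$, has to be imposed. Neither is used in the proof.

*Example 1: A partitioned parameter.* Let $\theta=(\theta_1,\ldots,\theta_S)$, and let $g_s$ delete $\theta_s$. The level sets of $g_s$ are parallel flats. A competitor $z$ on the flat through $\theta^*$ can be translated slightly onto the flat through a nearby iterate, where the algorithm could have chosen it. Also, $\theta^*$ can be translated within its own flat, so that conditional optimality forces directional derivatives to vanish. Both movements use only the identity
$$g_s(z+h)=g_s(z)+Ah, \tag{2·1}$$
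where $A$ is the derivative of $g_s$. Lemma 1 shows that (2·1) survives for nonlinear $g_s$ of full rank if the point $z+h$ is corrected by $o(\|h\|)$.

*Example 2: A normal mean with a curved constraint.* Suppose that $Y=(0,-1)$ is a fully observed draw from $N(\theta,I)$, with $\theta=(\alpha,\beta)\in R^2$. Apart from a constant,
$$Q(\theta\mid\phi)=\ell(\theta)=-\tfrac12\{\alpha^2+(\beta+1)^2\}.$$
Take $g_1(\theta)=\beta e^{\alpha}$ and $g_2(\theta)=\beta$, whose gradients never vanish. Along a curve $\beta=ce^{-\alpha}$, the second derivative of $\ell$ with respect to $\alpha$ is $-(1+\beta+2\beta^2)\le-7/8$. Along a line $\beta=c$ it is $-1$. Every conditional maximizer therefore exists and is unique, and Conditions 1–3 below hold.

The directions open to the two steps are $\pm(1,-\beta)$ and $\pm(1,0)$, so the constraints are space filling exactly when $\beta\ne0$. Neither step changes the sign of $\beta$. Hence, from a start with $\beta>0$, they are space filling at every iterate. Yet every limit point of this bounded sequence has $\beta\ge0$, whereas the only stationary point is $(0,-1)$.

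## 3. Formal definitions and assumptions

Let $G=\{g_1,\ldots,g_S\}$, where $g_s:\Theta\to R^{d_s}$, and put
$$\Theta_s(\theta)=\{\zeta\in\Theta: g_s(\zeta)=g_s(\theta)\}.$$
An unconstrained step corresponds to $d_s=0$.

*Definition 1.* A sequence $\{\theta^{(t)},t\ge0\}$ is an ECM sequence if, for each $t$, there are points
$$\theta^{(t)}=\theta^{(t,0)},\ \theta^{(t,1)},\ \ldots,\ \theta^{(t,S)}=\theta^{(t+1)}$$
such that $\theta^{(t,s)}$ maximizes $Q(\cdot\mid\theta^{(t)})$ over $\Theta_s(\theta^{(t,s-1)})$ for $s=1,\ldots,S$. The conditional maximizations are unique if, whatever the starting value, none of these problems has two solutions.

Write $\Theta_0$ for the interior of $\Theta$. We take $\ell(\theta^{(0)})$ to be finite and assume the following.

*Condition 1.* The set $K=\{\theta\in\Theta:\ell(\theta)\ge\ell(\theta^{(0)})\}$ is compact and is contained in $\Theta_0$.

*Condition 2.* The function $\ell$ is differentiable on $\Theta_0$, the function $Q$ is finite and continuous on $\Theta_0\times\Theta_0$, and $Q(\cdot\mid\phi)$ is differentiable at $\phi$ for each $\phi\in\Theta_0$.

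*Condition 3.* Each $g_s$ is differentiable on $\Theta_0$, and its $d\times d_s$ gradient matrix $\nabla g_s$ has rank $d_s$ there.

These conditions ask no more than Meng & Rubin (1993) do. Conditions 1 and 2 follow from the conditions they adopt from Wu (1983), together with the existence of the derivative of $Q$ in their equation (4·6). Condition 3 is the standing assumption of their § 3. No derivative is assumed to be continuous.

Let $J_s(\theta)$ be the column space of $\nabla g_s(\theta)$, and let $J(\theta)=J_1(\theta)\cap\cdots\cap J_S(\theta)$.

*Definition 2.* A feasible direction for step $s$ at $\theta$ is a limit of vectors $(\theta_n-\theta)/\|\theta_n-\theta\|$, where $\theta_n\in\Theta_s(\theta)$ and $\theta_n\to\theta$. The set $G$ is space filling at $\theta$ if the nonnegative combinations of feasible directions for the $S$ steps are dense in $R^d$.

## 4. Main convergence theorem

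**Lemma 1.** *Let $g$ be a continuous map from a neighbourhood of $z\in R^d$ into $R^m$. Suppose that $g$ is differentiable at $z$, with $m\times d$ derivative matrix $A$ of rank $m$. Then for every sufficiently small $h\in R^d$ there is a point $p(h)$ such that*
$$g\{p(h)\}=g(z)+Ah,\qquad p(h)=z+h+o(\|h\|).$$

*Proof.* Choose a matrix $B$ with $AB=I$, and put
$$r(u)=B\{g(z+u)-g(z)-Au\}=o(\|u\|).$$
For small $h$ we have $\|r(u)\|\le\frac12\|u\|$ on the ball $\|u\|\le2\|h\|$. The continuous map $u\mapsto h-r(u)$ therefore sends this ball into itself, and so has a fixed point $u$. Multiplying $u+r(u)=h$ by $A$ gives $g(z+u)-g(z)=Ah$. Also $u-h=-r(u)=o(\|h\|)$. Take $p(h)=z+u$. □

The fixed point exists by the theorem of Brouwer (1911) that a continuous map of a closed Euclidean ball into itself has a fixed point. If $g$ is continuously differentiable, even this is unnecessary. The derivative of $r$ is then small near $0$, so the map is a contraction and iterating it produces $u$.

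We can now prove Theorem 2 of Meng & Rubin (1993).

**Theorem 1.** *Assume Conditions 1–3 and that the conditional maximizations are unique. Then $\nabla\ell(\theta^*)\in J(\theta^*)$ for every limit point $\theta^*$ of an ECM sequence.*

*Proof.* Put $q(\theta\mid\phi)=Q(\theta\mid\phi)-Q(\phi\mid\phi)+\ell(\phi)$. As in Dempster et al. (1977), Jensen's inequality gives
$$q(\theta\mid\phi)\le\ell(\phi)+\log E\left\{\frac{f(Y\mid\theta)}{f(Y\mid\phi)}\,\Big|\,Y_{\rm obs},\phi\right\}\le\ell(\theta)\qquad(\theta\in\Theta,\ \phi\in\Theta_0). \tag{4·1}$$
A CM-step may stay where it is, and so cannot decrease $q(\cdot\mid\theta^{(t)})$. Hence, by (4·1) and induction on $t$, every $\theta^{(t,s)}$ lies in $K$ and
$$\ell(\theta^{(t)})\le q(\theta^{(t,s)}\mid\theta^{(t)})\le\ell(\theta^{(t+1)})\qquad(s=0,\ldots,S). \tag{4·2}$$
Thus $\theta^*\in K$, and $\ell(\theta^{(t)})$ increases to $\ell^*=\ell(\theta^*)$. Write $F=q(\cdot\mid\theta^*)$, so that $F(\theta^*)=\ell^*$. From now on, $t\to\infty$ along a subsequence on which $\theta^{(t,0)}\to\theta^*$. We show in turn for $s=1,\ldots,S$ that

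(a) $\theta^*$ maximizes $F$ over $\Theta_s(\theta^*)$;

(b) $\theta^{(t,s)}\to\theta^*$.

At stage $s$ we know that $\theta^{(t,s-1)}\to\theta^*$, and so $c_t=g_s(\theta^{(t,s-1)})\to g_s(\theta^*)$.

For (a), suppose that $z\in\Theta_s(\theta^*)$ has $F(z)>\ell^*$. By (4·1), $z\in K\subseteq\Theta_0$. Apply Lemma 1 to $g_s$ at $z$, with $h_t=B\{c_t-g_s(z)\}\to0$, where $AB=I$. For large $t$ this gives points $z_t\to z$ with $g_s(z_t)=c_t$. The $s$th CM-step could have chosen $z_t$, so by (4·2)
$$q(z_t\mid\theta^{(t)})\le q(\theta^{(t,s)}\mid\theta^{(t)})\le\ell^*.$$
In the limit $F(z)\le\ell^*$, a contradiction.

For (b), let $x$ be any cluster point of the $\theta^{(t,s)}$ along the subsequence. Then $g_s(x)=\lim c_t=g_s(\theta^*)$, and $F(x)=\ell^*$ by (4·2). So $x$ also maximizes $F$ over $\Theta_s(\theta^*)$. By (a) for the earlier steps, this is the $s$th conditional maximization of an iteration started at $\theta^*$. Uniqueness gives $x=\theta^*$, and (b) follows because $K$ is compact.

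Finally, fix $s$ and a vector $v$ with $\nabla g_s(\theta^*)^{\rm T}v=0$. Lemma 1, applied to $g_s$ at $\theta^*$, gives $p(\varepsilon v)\in\Theta_s(\theta^*)$ for small $\varepsilon$ of either sign. By (a),
$$0\ge F\{p(\varepsilon v)\}-F(\theta^*)=\varepsilon\,\nabla F(\theta^*)^{\rm T}v+o(|\varepsilon|).$$
Thus $\nabla F(\theta^*)$ is orthogonal to the null space of $\nabla g_s(\theta^*)^{\rm T}$, which means that it lies in $J_s(\theta^*)$. By (4·1), $\ell-F$ has a minimum at $\theta^*$, so $\nabla\ell(\theta^*)=\nabla F(\theta^*)$. □

**Corollary 1.** *Under the assumptions of Theorem 1, every limit point at which $G$ is space filling is a stationary point of $\ell$. If $G$ is space filling at every limit point and $\ell$ has only one stationary point, then the sequence converges to that point, which is the unique maximizer of $\ell$.*

*Proof.* Let $\eta$ be a feasible direction for step $s$ at a limit point $\theta^*$. Dividing $g_s(\theta_n)-g_s(\theta^*)=0$ by $\|\theta_n-\theta^*\|$ and passing to the limit gives $\nabla g_s(\theta^*)^{\rm T}\eta=0$. By Theorem 1, $\nabla\ell(\theta^*)$ is orthogonal to every such $\eta$, so it vanishes if $G$ is space filling at $\theta^*$.

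For the second assertion, a sequence in the compact set $K$ with only one limit point converges. Moreover $\ell$ attains its maximum, and every maximizer lies in $K\subseteq\Theta_0$ and is therefore stationary. □

Corollary 1 gives Theorem 3 of Meng & Rubin (1993), and their Corollary 1 in the case of unique maximizations, with one necessary clarification. They require $G$ to be space filling at all $\theta^{(t)}$. If this refers to the iterates from every starting value, it includes the limit points, and their statements follow. If it refers only to the iterates of the given sequence, Example 2 shows that those two statements are false. Their Theorem 2 is unaffected. Indeed, it shows that the sequence in Example 2 converges to $(0,0)$, the only point with $\beta\ge0$ at which $\nabla\ell\in J$.

## 5. Discussion

The inequality (4·1), the comparison with the limiting value and the correction lemma all come from the work cited in § 1. The simplification lies in what their combination makes unnecessary.

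First, the algorithm is never studied as a mapping. The original proof needs closedness of the composite of $S$ constrained maximizations, strict ascent outside the target set, and a global convergence theorem to join the two. A proof along the lines of Drton & Eichler (2006) or Lange et al. (2021) must first establish that the conditional maximizers are continuous. Here one subsequence and one function $F$ suffice, and a point is recognized as a maximizer because its value is $\ell^*$.

Secondly, the geometry of the constraints is handled once. The original proof uses the inverse mapping theorem to move across level sets and the theory of tangent and polar cones to move along them. Extending the arguments for blocks of coordinates in the standard way would likewise require both an open mapping theorem and a multiplier rule. Lemma 1 replaces both, and for linear constraints it reduces to $p(h)=z+h$.

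Thirdly, nothing is lost in generality. The inverse mapping theorem cited in the original proof requires $\nabla g_s$ to be continuous. In that case § 4 uses only Jensen's inequality, compactness, elementary calculus and the iteration of a contraction. Brouwer's theorem is needed only to cover the merely differentiable constraints that the statement of the theorem also allows.

The proof also shows how little uniqueness is required. Assertion (b) is not needed for $s=S$, so uniqueness matters only in the first $S-1$ steps of the single iteration started at $\theta^*$. For blocks of coordinates, savings of this kind appear in Tseng (2001) and Razaviyayn et al. (2013).

Under the same assumptions, the argument covers multi-cycle ECM, in which step $s$ maximizes $Q(\cdot\mid\theta^{(t,s-1)})$. By (4·1), no step then decreases $\ell$, and (4·2) holds for $s\ge1$ with $\theta^{(t,s-1)}$ as the second argument of $q$. At stage $s$ of the induction this argument already tends to $\theta^*$, so the rest of the proof goes through with the same substitution.
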